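\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumptions}
\newcommand{\pf}{\paragraph*{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Tight Complexity of Online Network Resource Reservation on Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much computation online resource reservation requires on a given network. In each time slot, an administrator reserves an integer number of units at each of $N$ servers, observes the job requests, and moves jobs along the links. The reservation cost is to be minimized under a long-term budget on the transfer and violation costs. The existing no-regret algorithms for this problem maintain a distribution over all $m^N$ reservations, where $m$ is the server capacity. We show that the right exponent is the least number $\kappa$ of links whose contraction turns the network into a line or a ring. For convex costs, we give a policy that never exceeds the total budget, has $K$-benchmark regret of order $\sqrt{KT}$, and spends $m^{O(\kappa)}$ times a polynomial per slot. We then prove, under the non-uniform exponential time hypothesis, that time $2^{\Omega(\kappa)}$ is necessary, up to a polynomial factor, on \emph{every} connected network, even with linear costs and $m=6$. Hence, for fixed $m\geq6$, a class of networks admits a polynomial-time no-regret policy if and only if $\kappa=O(\log N)$.
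\end{abstract}

\section{Introduction}

Online optimization deals with decisions that are taken before the data that determine their cost are known. No statistical model is assumed, and a policy is judged by its \textit{regret} against a fixed decision chosen in hindsight; see, e.g., \cite{zink,cbl}. Under a long-term budget, one cannot in general compete with every decision that meets the budget on average \cite{mty}. One can, however, compete with those that meet it over each window of $K$ slots, which defines the \textit{$K$-benchmark} of \cite{cold}.

Sid-Ali et al.\ \cite{src} applied this framework to a network of servers that can exchange jobs after the requests arrive. Reservations are integers, and the transfers couple the servers. Their algorithm makes the problem convex by assigning a probability to each joint reservation, so its size is exponential in the number of servers. The exponentially weighted algorithms of \cite{rl,ew} use the same reservation space. Two remedies have been proposed and assessed numerically: random exploration of the cost table \cite{rl} and, most recently, a fuzzy reduced-order model \cite{ext}. This leaves a basic question. On which networks can the exponential be avoided without losing the regret guarantee?

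In this paper, we answer the question for every topology. Let $\kappa(G)$ be the least number of link contractions that turn the network $G$ into a line or a ring. For bounded capacities, the time per slot needed for no regret is $2^{\Theta(\kappa(G))}$, up to polynomial factors. The upper bound covers all convex costs. The lower bound, which is conditional on a complexity hypothesis, already holds for linear costs. For instance, a ring of any size is easy, whereas one extra link across the ring makes the problem exponentially hard. So does joining three long lines at one server. In particular, neither treewidth nor degree governs the difficulty.

The closest hardness result is due to Oki and Sakaue \cite{oki}. They exclude efficient no-regret learning for general M$^\natural$-concave functions by a reduction from matroid intersection. Up to sign, optimal flow costs belong to this class \cite{murota}, but their result does not address a prescribed network. In inventory theory, discrete convexity has been established for particular transshipment models, notably with two locations \cite{cgh,liyu}, and approximation algorithms are known for related placement problems \cite{em}. To our knowledge, no classification by topology was known, either online or offline.

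We use several classical ideas. Our rounding is systematic sampling \cite{madow}, which also underlies the convex extensions in \cite{hajek,hk}. Fixing a total in order to open a ring comes from cyclic scheduling \cite{bor}, and reformulations with few integer variables are studied in \cite{bader}. Contraction to a path is a known graph problem \cite{hegg}. The budget is handled by the methods of \cite{cold,cck}, and we do not claim the rate $\sqrt{KT}$ as new or optimal; see \cite{brav}. Our contribution is to show that fixing $2\kappa+1$ integers makes rounding lossless for all requests at once, and that every network can encode a satisfiability problem of size $\Omega(\kappa)$.

Section \ref{model} describes the model, and Section \ref{rand} introduces the benchmark, the parameter $\kappa$ and the rounding. Section \ref{algo} gives the algorithm. The two bounds are stated in Section \ref{perf} and illustrated in Section \ref{exam}.

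\section{Online resource reservation on a given topology}
\label{model}
Let $G=(V,E)$ be a connected graph with $N$ servers. Server $n$ has $m_n$ resource units. Put $m=\max_n m_n$ and $\cR=\prod_n\{1,\ldots,m_n\}$. For $x\in\mathbb{R}^V$ and $S\subseteq V$, write $x(S)=\sum_{n\in S}x_n$. Each slot $t=1,\ldots,T$ has three stages.
\begin{itemize}
\item \textbf{Reservation}: the administrator chooses $A^t\in\cR$.
\item \textbf{Requests}: a vector $b^t\in\cR$ arrives. It may depend on the earlier reservations, but not on the draw of $A^t$.
\item \textbf{Transfer}: jobs are routed along the links. Each reserved unit serves one job, and the other jobs are blocked.
\end{itemize}

\paragraph*{\textbf{Reservation cost}} this is $C_R(a)=\sum_n f^R_n(a_n)$.

\paragraph*{\textbf{Transfer and violation cost}} orient the links arbitrarily. Let $\delta_e$ be the signed number of jobs on link $e$, and let $(\partial\delta)_n$ be the net number that leave server $n$. The cost is
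\begin{equation}
C(a,b)=\min_{\delta\in\mathbb{Z}^E}\ \sum_e f^T_e(\delta_e)+\sum_n f^V_n(w_n),
\label{flow}
\end{equation}
where $w=b-a-\partial\delta$ is the vector of \textit{excess} jobs.

The administrator knows $T$ and minimizes $\sum_tC_R(A^t)$ subject to the budget $\sum_tC(A^t,b^t)\leq vT$.

\begin{ass}
\label{ass}
\begin{enumerate}
\item The functions $f^R_n$ on $[1,m_n]$ and $f^T_e,f^V_n$ on $\mathbb{R}$ are nonnegative, convex, and integer at integer points. Each is given as a finite list of linear pieces with integer breakpoints.
\item $f^T_e(0)=0$, and $f^V_n(z)=0$ for $z\leq0$.
\item $v$ and $\Theta$ are positive integers, and $\Theta$ is at least $v$, $\max_aC_R(a)$ and $\sum_nf^V_n(m_n)$.
\end{enumerate}
\end{ass}

Thus $0\leq C\leq\Theta$. The full reservation $\bar a=(m_n)_n$ has $C(\bar a,b)=0$ for all $b\in\cR$, so it is a Slater point. An instance is \textit{linear} if each $f^R_n$ is linear, $f^T_e(z)=\ell_e|z|$ for a length $\ell_e\geq0$, and $f^V_n(z)=\beta z^+$ with a common $\beta$.

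\begin{rem}
In \cite{src}, jobs move directly from overloaded servers to servers with idle units, and \cite{ext} adds the requirement that an idle unit be used only once. Problem (\ref{flow}) keeps this requirement and lets jobs be relayed. On linear instances, it coincides with the problem of \cite{ext} in which a transfer costs the distance between the two servers (Lemma \ref{direct}). Our lower bound therefore applies to that model. For nonlinear costs the two models can differ.
\end{rem}

\section{Randomized reservations and distance to a ring}
\label{rand}
Let $P^K_*$ minimize $\E_P[C_R(A)]$ over the distributions $P$ on $\cR$ that satisfy
\[
\sum_{s=t}^{t+K-1}\E_P[C(A,b^s)]\leq Kv,\qquad 1\leq t\leq T-K+1.
\]
The regret and the cumulative constraint violation are
\begin{align*}
R^K_T&=\sum_{t=1}^T\big(C_R(A^t)-\E_{P^K_*}[C_R(A)]\big),\\
\Upsilon_T&=\sum_{t=1}^T\big(C(A^t,b^t)-v\big).
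\end{align*}
A policy receives the instance, $K$ and $T$. It is \textit{no-regret} on a class of networks if, for some $\varepsilon>0$,
\begin{equation}
\max\{\E R^K_T,\E\Upsilon_T\}\leq\mathrm{poly}(N,m,\Theta,K)\,T^{1-\varepsilon}
\label{noreg}
\end{equation}
for all instances on these networks, all $K\leq T$ and all request sequences. Polynomial time means polynomial in the length of the instance, $m$ and $T$.

A \textit{ring partition} is a partition of $V$ into connected sets $W_1,\ldots,W_r$ such that every link lies inside a part or joins two cyclically consecutive parts. Contracting the parts takes $N-r$ link contractions and leaves a line or a ring. We define
\[
\kappa=\kappa(G)=\min\{N-r:\ G\text{ has a ring partition of size }r\}.
\]

Fix a partition that attains the minimum. Let $u_1,\ldots,u_h$ be the servers that form singleton parts, in cyclic order, and let $D$ be the set of the other servers. A part of size $j\geq2$ contributes $j-1\geq j/2$ to $N-r$, so $|D|\leq2\kappa$.

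A \textit{slice} is a nonempty subset of the box $\mathcal X=\prod_n[1,m_n]$ obtained by giving integer values to $x(V)$ and to $x_n$ for all $n\in D$. Slices are convex and cover $\cR$. Their number $M$ is at most $Nm^{2\kappa+1}$.

To round a point $x$ of a slice, put $y_i=\sum_{j\leq i}x_{u_j}$, draw one uniform $\theta\in[0,1)$, and set
\begin{equation}
A_{u_i}=\lfloor y_i+\theta\rfloor-\lfloor y_{i-1}+\theta\rfloor,\qquad A_n=x_n\ \ (n\in D).
\label{round}
\end{equation}
Let $\bar C(x,b)$ be the value of (\ref{flow}) with a real reservation $x$ and real flows. It is convex and nonincreasing in $x$. Lemma \ref{lossless} shows that
\begin{equation}
\E[C_R(A)]=C_R(x),\qquad\E[C(A,b)]=\bar C(x,b)
\label{identity}
\end{equation}
for every $b\in\cR$. Since (\ref{round}) does not involve $b$, it can be applied before the requests arrive.

\section{Lagrange multipliers on slices}
\label{algo}
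Put $\Lambda=\Theta/v$ and $H=(1+\Lambda)\Theta\leq2\Theta^2/v$. Given a multiplier $\lambda_t\in[0,\Lambda]$, the Lagrangian of slot $t$, without its constant term, is
\[
\cL^t(x)=C_R(x)+\lambda_t\bar C(x,b^t)\in[0,H],\qquad x\in\mathcal X.
\]
The law $P^t$ of $A^t$ is computed from $\cL^1,\ldots,\cL^{t-1}$ by either of two rules. The first solves only flow problems and does not store past requests. The second uses exact rational arithmetic and has a better dependence on $m$.

\paragraph*{\textbf{Gradient rule}} keep one point in each slice, and update it by projected subgradient descent on $\cL^t$ with step $m/(H\sqrt T)$. Select a slice by exponential weights on the losses of these points, with rate $H^{-1}\sqrt{8\ln M/T}$. Round its point by (\ref{round}).

\paragraph*{\textbf{Perturbed leader rule}} let $L$ be the power of two in $[\sqrt T,2\sqrt T)$. In each slot, draw fresh independent $\sigma_n$, uniform on $\{H,2H,\ldots,LH\}$. With a fixed deterministic solver, minimize $\sigma\cdot x+\sum_{s<t}\cL^s(x)$ over the union of the slices. Round the minimizer by (\ref{round}) with $\theta=0$.

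\begin{algorithm}
\caption{Randomized Reservation on Slices}
\label{alg}
\begin{itemize}
\item Set $\lambda_1=0$ and $\mu=1/(v\lceil\sqrt{KT}\rceil)$.
\item For $t=1,\ldots,T$:
\begin{itemize}
\item If $\sum_{s<t}C(A^s,b^s)>vT-\Theta$, reserve $\bar a$.
\item Otherwise, draw $A^t$ from $P^t$, observe $b^t$, and set
\[
\lambda_{t+1}=\min\big\{\Lambda,\big(\lambda_t+\mu(C(A^t,b^t)-v)\big)^+\big\}.
\]
\end{itemize}
\end{itemize}
\end{algorithm}

\section{Performance analysis}
\label{perf}
We first bound the regret and the running time of Algorithm \ref{alg}, and then show that its exponent is of the right order on every network. The proofs are in the appendices.

\subsection{Regret, violation and running time}
\begin{theo}
\label{upper}
Under Assumptions \ref{ass}, Algorithm \ref{alg} with either rule always has $\Upsilon_T\leq0$, and
\[
\E R^K_T\leq\Psi:=\frac{\Theta^2}{v}\big(8Nm\sqrt T+3\sqrt{KT}\big).
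\]
For $0<\varepsilon<1$, one has $R^K_T\leq\Psi+\frac{\Theta^2}{v}\sqrt{2T\ln(1/\varepsilon)}$ with probability at least $1-\varepsilon$.

In each slot, the gradient rule computes at most $Nm^{2\kappa+1}$ minimum-cost flows and as many projections. The perturbed leader rule takes time
\[
\min\big\{m^{2\kappa},(\kappa+1)^{O(\kappa)}\big\}
\]
times a polynomial. If an optimal ring partition is not supplied, the same statements hold with $30\kappa+15$ in place of $\kappa$, after polynomial preprocessing.
\end{theo}
\pf See Appendix \ref{app-upper}.

Polynomial time can be obtained on any network by reserving a few more units. Let $\bar p\geq0$ bound the slopes of the $f^R_n$ from above.

\begin{coro}
\label{spare}
Given an optimal ring partition, a policy that computes one minimum-cost flow per slot achieves $\Upsilon_T\leq0$ and $\E R^K_T\leq\Psi+(2\kappa+1)\bar p\,T$.
\end{coro}
\pf See Appendix \ref{app-coro}.

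\subsection{Lower bound for every network}
The next theorem is an unconditional reduction. It allows the policy to be randomized and to exceed its budget.

\begin{theo}
\label{lower}
Let $G$ be any connected network, let $\Theta=600N^5$, and let $1\leq K\leq T$. Suppose that a policy guarantees $\E R^K_T\leq T$ and $\E\Upsilon_T\leq T$, for all request sequences, in one of the following settings:
\begin{itemize}
\item[(a)] all linear instances on $G$ with bound $\Theta$ and all $m_n=6$, where $K\geq\Theta^2\ln(\Theta T)$;
\item[(b)] all instances on $G$ with bound $\Theta$ and all $m_n=7$, where $K$ is arbitrary, for example $K=1$.
\end{itemize}
Then the satisfiability of any 3-CNF formula with at most $\kappa(G)/270$ clauses can be decided, with one-sided error at most $1/2$, by $\Theta$ runs of the policy and $\mathrm{poly}(N,T)$ further steps.
\end{theo}
\pf See Appendix \ref{app-lower}.

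To speak of arbitrary networks, we use the exponential time hypothesis (ETH) \cite{ipz} in the following non-uniform form. There is $c_0>0$ such that, for all large $q$, every circuit that decides the satisfiability of 3-CNF formulas with $q$ clauses has at least $2^{c_0q}$ gates.

\begin{coro}
\label{dich}
Assume non-uniform ETH. There is an absolute constant $c>0$ such that any no-regret policy on a class $\mathcal G$ of connected networks has worst-case time per slot at least
\[
2^{c\,\kappa(G)}N^{-O(1)}
\]
on every $G\in\mathcal G$. This holds already for linear instances with $m=6$ and $\Theta,K,T\leq N^{O(1)}$. Consequently, when capacities are bounded by a fixed $m\geq6$, the class $\mathcal G$ admits a polynomial-time no-regret policy if and only if $\kappa(G)=O(\log N)$ on $\mathcal G$.
\end{coro}
\pf See Appendix \ref{app-coro}.

\begin{rem}
The proofs give the same time bounds for the offline minimization of $C_R(a)+J^{-1}\sum_{j\leq J}C(a,b^j)$ over $\cR$. This is the integer multi-location newsvendor problem with transshipment and $J$ demand scenarios.
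\end{rem}

\section{Examples}
\label{exam}
Lines and rings have $\kappa=0$. On a ring, the gradient rule stores at most $Nm$ vectors of length $N$ in place of $m^N$ probabilities. Attaching $j$ further servers, each by one link, gives $\kappa\leq j$.

For a tree, $\kappa$ is the number of servers outside a longest path. A star thus has $\kappa=N-3$, as does the complete graph. Three equal lines joined at a central server have $\kappa=(N-1)/3$. A ring with an extra link between two opposite servers has $\kappa\geq\frac12\lfloor(N-2)/4\rfloor$, by Lemma \ref{tripod} with that link as the core.

These last four families can be constructed in polynomial time. For them, Theorem \ref{lower} excludes time $2^{o(N)}$ under the usual randomized ETH, and it excludes polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

\section{Conclusion}
For convex costs and bounded capacities, the distance to a ring determines the complexity of no-regret reservation, up to a constant in the exponent. The exponential reservation space can be avoided on networks close to a line or a ring. On all other networks, non-uniform ETH implies that no polynomial-time reduced model keeps the guarantee (\ref{noreg}) for all costs.

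Three questions remain. For unbounded capacities, our exponents $\kappa$ and $\kappa\log\kappa$ differ by a logarithm. The lower bound concerns vanishing average regret, so it does not give the least overhead achievable in polynomial time, and Corollary \ref{spare} need not be tight. Finally, our algorithm does not cover concave transfer costs, such as those in the experiments of \cite{src}.

\appendix

\subsection{Technical results}
For $x\in\mathcal X$, let $Q(x)$ be the set of $x'\in\mathbb{R}^V$ such that
\[
\lfloor x(S)\rfloor\leq x'(S)\leq\lceil x(S)\rceil\quad\text{for all connected }S\subseteq V.
\]

\begin{lem}
\label{affine}
Let $x\in\mathcal X$ and $b\in\cR$. The function $\bar C(\cdot,b)$ is affine on $Q(x)$ and has a subgradient at $x$ with entries in $[-\Theta,0]$. If $x\in\cR$, then $\bar C(x,b)=C(x,b)$.
\end{lem}
\pf The problem defining $\bar C(x,b)$ is a feasible, bounded linear program with the constraint $\partial\delta+w=b-x$. Let $\pi\in\mathbb{R}^V$ be an optimal multiplier, and put $\pi_e=\pi_n-\pi_{n'}$ for a link oriented from $n$ to $n'$. By duality, the affine function
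\begin{align*}
\psi(x')=\pi\cdot(b-x')&+\sum_e\min_z\{f^T_e(z)-\pi_ez\}\\
&+\sum_n\min_z\{f^V_n(z)-\pi_nz\}
\end{align*}
is at most $\bar C(\cdot,b)$, with equality at $x$. Let $I_e$ and $I_n$ be the sets on which these minima are attained. They are intervals with integer or infinite ends. The equality $\psi(x')=\bar C(x',b)$ holds exactly when the system
\begin{equation}
\partial\delta+w=b-x',\qquad\delta_e\in I_e,\quad w_n\in I_n
\label{system}
\end{equation}
has a solution.

View $w_n$ as a flow from $n$ to an extra sink. The Gale--Hoffman theorem \cite[Ch.~11]{schrijver} states that (\ref{system}) is solvable if and only if, for all $S\subseteq V$,
\begin{equation}
(b-x')(S)\in\sum_{n\in S}I_n+\sum_{e\text{ leaves }S}I_e-\sum_{e\text{ enters }S}I_e.
\label{cut}
\end{equation}
It also gives an integer solution when $x'$ is integer, which proves the last claim.

Both sides of (\ref{cut}) add over the connected components of $S$, so only connected sets need be checked. The right side is an interval with integer or infinite ends. Since $x$ satisfies (\ref{cut}), so does every $x'\in Q(x)$. Hence $\bar C(\cdot,b)=\psi$ on $Q(x)$.

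Finally, $-\pi$ is a subgradient at $x$. One has $\pi_n\geq0$, because $f^V_n$ vanishes on the negative axis and $\psi$ is finite. With $\mathbf{1}_n$ the $n$-th unit vector, $\pi_n\leq\psi(x-\mathbf{1}_n)\leq\bar C(x-\mathbf{1}_n,b)\leq\Theta$. \carre

\begin{lem}
\label{lossless}
If $x$ lies in a slice, then (\ref{round}) gives $A\in\cR$, and (\ref{identity}) holds for all $b\in\cR$.
\end{lem}
\pf Since $\E\lfloor y+\theta\rfloor=y$, one has $\E A=x$. For a set $I=\{u_{i+1},\ldots,u_j\}$, the sum $A(I)$ telescopes to $\lfloor y_j+\theta\rfloor-\lfloor y_i+\theta\rfloor$. Thus $|A(I)-x(I)|<1$. As $y_h=x(V)-x(D)$ is an integer, $A$ and $x$ have the same total on $V\setminus D$. The same inequality therefore holds for the complement of $I$ in $V\setminus D$.

The parts met by a connected set $S$ are cyclically consecutive. Hence $S\setminus D$ is such a set $I$ or such a complement. Since $A=x$ on $D$, the integer $A(S)$ satisfies $|A(S)-x(S)|<1$. This shows that $A\in Q(x)$, and singletons give $A\in\cR$. Both $C_R$ and $\bar C(\cdot,b)$ are affine on $Q(x)$, so (\ref{identity}) follows from $\E A=x$. \carre

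A \textit{tripod of order $k$} consists of four disjoint sets of servers: a nonempty connected \textit{core} $X$, and \textit{branches} $U_1,U_2,U_3$ such that $|U_i|\geq k$ and $X\cup U_i$ is connected for each $i$.

\begin{lem}
\label{tripod}
Given $G$ and $k\geq1$, one can find in polynomial time either a tripod of order $k$ or a ring partition with $N-r<15k$. Conversely, if $G$ has a tripod of order $k$, then $k\leq2\kappa$.
\end{lem}
\pf \textit{Reduction to a spanning path.} Take a spanning tree, and start with $X=V$. While $|X|\geq2$, remove from $X$ a leaf of the subtree on $X$, provided that all components of the tree minus $X$ then still have fewer than $k$ vertices. Stop when no removal is possible.

Suppose that the final subtree has at least three leaves. Each of them, together with the components attached to it, has at least $k$ vertices. Three such sets are the branches of a tripod whose core is the rest of $X$.

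Suppose next that $N-|X|\geq5k$. Collect components greedily into two groups with sizes in $[k,2k)$. More than $k$ vertices remain for a third group, so we obtain a tripod with core $X$.

Otherwise the subtree is a path. Contract each component into the path vertex to which the tree attaches it, using fewer than $5k$ contractions. The new graph has a spanning path $1,\ldots,\nu$, and its tripods and ring partitions lift to $G$. If $\nu\leq6k$, return the partition with one part. Assume now that $\nu>6k$.

A \textit{chord} is a link $ij$ with $j\geq i+2$. It \textit{skips} the $j-i-1$ vertices between its ends and \textit{spans} the $j-i$ path links between them.

\textit{Chords near an end.} Suppose that a chord has $i\leq k$ and $3k<j\leq\nu-k$. It skips at least $2k$ vertices. Take $\{i,j\}$ as the core. The first $k$ skipped vertices, the last $k$ skipped vertices and $\{j+1,\ldots,\nu\}$ are three branches. The case $k<i\leq\nu-3k$, $j>\nu-k$ is symmetric. Assume that neither case occurs.

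\textit{Inner chords.} Call a chord inner if $k<i<j\leq\nu-k$. Take an inclusion-minimal family of inner chords that spans every path link spanned by an inner chord. Order it by left ends, and split it into its odd and even members. By minimality, two chords of the same subfamily span no common link.

Suppose that one subfamily skips a set $U_3$ of at least $k$ vertices. Its chords keep $\{k+1,\ldots,\nu-k\}\setminus U_3$ connected, and this set contains $k+1$ and $\nu-k$. It is the core of a tripod whose branches are $U_3$, the first $k$ vertices and the last $k$ vertices.

Otherwise each subfamily spans fewer than $2k$ links, since $j-i\leq2(j-i-1)$. Contract all these links. Also contract the first $3k$ vertices together, and the last $3k$ vertices together. Every chord now lies inside a part or joins the first part to the last. We have a ring partition, obtained with fewer than $5k+4k+6k$ contractions.

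\textit{Converse.} If $k>2\kappa\geq|D|$, each branch $U_i$ contains a singleton part $\{n_i\}$ of an optimal partition. Let $W$ be a part that meets $X$. Relabel the branches so that the cyclic order is $W,n_1,n_2,n_3$. The connected set $X\cup U_2$ meets $W$ and contains $n_2$. It must then contain $n_1$ or $n_3$, a contradiction. \carre

\begin{lem}
\label{direct}
On a linear instance, $C(a,b)$ is the least cost of a plan of direct transfers in which server $n$ sends at most $(b_n-a_n)^+$ jobs and receives at most $(a_n-b_n)^+$. Here a transferred job costs the shortest-path distance, and a blocked job costs $\beta$.
\end{lem}
\pf Routing a direct plan along shortest paths gives a flow of no greater cost. Conversely, take an optimal integer flow with the least $\sum_e|\delta_e|$. It has no directed cycle, so it splits into unit paths from net senders to net receivers. If a path starts where $w_n<0$, deleting it does not raise the cost. If it ends where $w_n>0$, deleting it saves $\beta$ there and adds at most $\beta$ at its start. By minimality, neither case occurs. The paths thus form an admissible direct plan of no greater cost. \carre

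\subsection{Proof of Theorem \ref{upper}}
\label{app-upper}
We use two standard bounds, valid on every prefix of $T$ slots. Projected subgradient descent with step $\alpha$, on a convex set of diameter $d$ and with subgradients of norm at most $g$, has regret at most $d^2/(2\alpha)+\alpha g^2T/2$ \cite{zink}. Exponential weights on $M$ experts, with losses in $[0,H]$ and the rate of Section \ref{algo}, has regret at most $H\sqrt{(T/2)\ln M}$ \cite[Th.~2.2]{cbl}.

\begin{lem}
\label{primal}
For both rules, every sequence of Lagrangians, every $\tau\leq T$ and every $a\in\cR$,
\[
\sum_{t\leq\tau}\big(\E_{P^t}[\cL^t(A)]-\cL^t(a)\big)\leq4NmH\sqrt T.
\]
\end{lem}
\pf \textit{Gradient rule.} Slices have diameter at most $m\sqrt N$. By Lemma \ref{affine}, the subgradients have norm at most $H\sqrt N$. The regret within the slice of $a$ is therefore at most $NmH\sqrt T$. Each slice contains a point of $\cR$, so $\ln M\leq N\ln m$, and selecting the slice adds at most $NmH\sqrt T$. By Lemma \ref{lossless}, rounding adds nothing.

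\textit{Perturbed leader rule.} The minimum over the slices is at most the minimum over $\cR$. By Lemma \ref{lossless}, it equals the expected objective after random rounding. So every outcome of (\ref{round}) that has positive probability is a minimizer over $\cR$. This includes the outcome for $\theta=0$, since (\ref{round}) is constant for small $\theta\geq0$.

The rest follows the stability method of \cite{kv,agh}, with an isolation argument as in \cite{ks}. For a fixed sequence of Lagrangians, using one $\sigma$ in all slots does not change the laws $P^t$. Let $a^t$ be the resulting minimizers. Induction on $\tau$ gives
\[
\sigma\cdot a^1+\sum_{t\leq\tau}\cL^t(a^{t+1})\leq\sigma\cdot a+\sum_{t\leq\tau}\cL^t(a).
\]
The regret is thus at most $NmHL+H\sum_t\mathbb{P}(a^t\neq a^{t+1})$.

Fix $t$, $n$ and the other coordinates of $\sigma$. Let $\phi(j)$ be the minimum of the objective of slot $t$, without the term $\sigma_na_n$, over the reservations with $a_n=j$. The function $z\mapsto\min_j\{\phi(j)+zj\}$ has fewer than $m$ breakpoints. If $\sigma_n$ is farther than $H$ from all of them, the best $j$ beats every other integer by more than $H$. Adding $\cL^t\in[0,H]$ then leaves it unchanged.

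At most three values of $\sigma_n$ lie within $H$ of a given breakpoint. Hence $\mathbb{P}(a^t\neq a^{t+1})\leq3Nm/L$. The regret is at most $NmH(L+3T/L)\leq4NmH\sqrt T$. \carre

\textit{Budget.} The algorithm draws from $P^t$ only while at least $\Theta$ of the budget remains. Afterwards it reserves $\bar a$, which consumes none. Hence $\Upsilon_T\leq0$.

\textit{Regret.} Let $1,\ldots,\tau$ be the slots in which it draws from $P^t$. Put $g_t=C(A^t,b^t)-v$ and $g^*_t=\E_{P^K_*}[C(A,b^t)]-v$, both in $[-\Theta,\Theta]$. The multiplier update is projected gradient ascent. So, for all $\lambda\in[0,\Lambda]$,
\[
\sum_{t\leq\tau}(\lambda-\lambda_t)g_t\leq\frac{\Lambda^2}{2\mu}+\frac{\mu\Theta^2T}{2}.
\]
If $\tau<T$, then $\sum_{t\leq\tau}g_t>v(T-\tau)-\Theta$, and we take $\lambda=\Lambda$. If $\tau=T$, we take $\lambda=0$. In both cases,
\begin{equation}
\Theta(T-\tau)-\sum_{t\leq\tau}\lambda_tg_t\leq\Lambda\Theta+\frac{\Lambda^2}{2\mu}+\frac{\mu\Theta^2T}{2}.
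\label{dual}
\end{equation}

Split these slots into blocks of length $K$ and a shorter remainder. On a block, $\sum g^*_t\leq0$, and $\lambda_t$ moves by at most $\mu\Theta$ per slot. Comparing $\lambda_t$ with its value at the start of the block gives
\begin{equation}
\sum_{t\leq\tau}\lambda_tg^*_t\leq\frac{\mu\Theta^2(K-1)T}{2}+(K-1)\Lambda\Theta.
\label{window}
\end{equation}

Let $Y=\sum_{t\leq\tau}(\cL^t(A^t)-\E_{P^t}[\cL^t(A)])$. Average Lemma \ref{primal} over $a\sim P^K_*$, and note that each slot after $\tau$ adds at most $\Theta$ to the regret. With (\ref{dual}) and (\ref{window}), on every sample path,
\begin{align*}
R^K_T&\leq Y+4NmH\sqrt T+\frac{\Lambda^2}{2\mu}+\frac{\mu\Theta^2KT}{2}+K\Lambda\Theta\\
&\leq Y+\Psi.
\end{align*}
The event $\{t\leq\tau\}$ and the function $\cL^t$ do not depend on the draw of $A^t$. So $Y$ is a sum of $T$ martingale differences, each with conditional range at most $H$. Thus $\E Y=0$. The Hoeffding--Azuma inequality $\mathbb{P}(Y>s)\leq e^{-2s^2/(TH^2)}$ gives the bound in probability.

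\textit{Running time.} The gradient rule obtains a loss and a subgradient from one flow problem per slice. For the other rule, introduce flow variables for each past slot. Since $\lambda_s\geq0$, its minimization becomes a mixed-integer linear program of polynomial size. The only integer variables are $x(V)$ and $(x_n)_{n\in D}$.

One can solve one linear program for each of their at most $Nm^{2\kappa+1}$ values. Alternatively, a mixed-integer linear program with $j$ integer variables is solvable in time $j^{O(j)}$ times a polynomial \cite{lenstra,kannan}, and here $j\leq2\kappa+1$.

If no partition is supplied, apply Lemma \ref{tripod} with $k=1,2,\ldots$ until it returns one. This happens for some $k\leq2\kappa+1$, so $N-r<30\kappa+15$. The arguments above apply to any ring partition, with $N-r$ in place of $\kappa$. \carre

\subsection{Proof of Theorem \ref{lower}}
\label{app-lower}
We encode vertex cover in the sums of reservations along the branches of a tripod. Steps 1--4 prove case (a), and Step 5 adapts the construction to case (b).

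\textit{Step 1: vertex cover as a list of tests.} Take a formula with $q\leq\kappa/270$ clauses. The standard reduction \cite{gj} gives a vertex cover instance with at most $9q$ vertices and $9q$ edges. Subdivide every edge twice. This raises the minimum cover size by the number of edges, and it gives a tripartite graph $\Gamma$ with classes of size at most $9q$. It suffices to compute its minimum cover size $\mathrm{vc}$.

Since $\kappa\geq15\cdot18q$, Lemma \ref{tripod} returns a tripod of order $18q$. Identify the $i$-th class of $\Gamma$ with a subset of $U_i$, and put $U=U_1\cup U_2\cup U_3$. Take a spanning tree of $X$ and extend it separately to each $X\cup U_i$. In the resulting tree, each $u\in U$ has a parent $u^-$ in the direction of $X$. Let $\Pi_u\subseteq U$ be the vertex set of the path from $u$ to $X$, without its end in $X$. The depth of $u$ is $|\Pi_u|$, and $X$ has depth $0$.

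For $a\in\cR$, put $z_n=a_n-3$ and $y_u=z(\Pi_u)$, with $y=0$ on $X$. A \textit{test} is a pair $(S,d)$, and $a$ passes it if $z(S)\geq d$. We use the following tests:
\begin{itemize}
\item $(X,0)$;
\item $(X\cup\Pi_u,0)$ for each $u\in U$;
\item $(X\cup\Pi_u\cup\Pi_{u'},1)$ for each edge $uu'$ of $\Gamma$.
\end{itemize}
The two paths of an edge test are disjoint, because they lie in different branches. Repeat the first test until the number $J$ of tests is a power of two. Then $J\leq N^2$.

Put $p_n=2N$ on $X$, $p_n=|\{u:n\in\Pi_u\}|$ on $U$, and $p_n=0$ elsewhere. Since $z_n\geq-2$,
\begin{equation}
p\cdot z=2Nz(X)+\sum_{u\in U}y_u,\qquad p\cdot z\geq-4N^2.
\label{price}
\end{equation}
If $a$ passes all tests, then $p\cdot z\geq\mathrm{vc}$. Indeed, $z(X)\geq0$ and $y_u\geq-z(X)$. If $z(X)\geq1$, then $p\cdot z\geq2N-|U|>\mathrm{vc}$. If $z(X)=0$, the $y_u$ are nonnegative integers whose support covers $\Gamma$.

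Conversely, let $y$ be the indicator of a minimum cover. Define $a^*$ by $z_u=y_u-y_{u^-}$ on $U$ and $z=0$ elsewhere. It has $|z_n|\leq1$, passes all tests, and has $p\cdot z=\mathrm{vc}$.

\textit{Step 2: one request for each test.} Let $\beta=2$. Give length $0$ to the tree links inside $X$, length $1$ to the other tree links, and length $2$ to all remaining links. For each test $(S,d)$, we construct $b\in\cR$ and $\pi\in\{0,1,2\}^V$ such that
\begin{equation}
C(a,b)\geq\pi\cdot(b-a)+(d-z(S))^+
\label{gadget}
\end{equation}
for all $a\in\cR$, with equality at $a^*$.

Let $\chi_n=1$ at even depth and $\chi_n=-1$ at odd depth. Fix a server $o\in X$.
\begin{itemize}
\item For $n\in S$, let $k_n\leq2$ be the number of links of length $1$ that join $n$ to $S$. Set $b_n=3+\chi_nk_n+d\,\mathbf{1}\{n=o\}$ and $\pi_n=(1+\chi_n)/2$.
\item For $n\in U\setminus S$, let $s$ be its nearest ancestor in $S$. Set $b_n=3+\chi_s$ and $\pi_n=1+\chi_s$.
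\item Outside the tripod, set $b_n=3$ and $\pi_n=0$.
\end{itemize}
Then $1\leq b_n\leq6$. Each link of length $1$ has one even and one odd end, so $(b-a)(S)=d-z(S)$.

Both $\pi$ and $\pi+\mathbf{1}_S$ take values in $[0,2]$ and change along each link by at most its length. To check this on a tree link that leaves $S$, note that an even upper end has value $1$ or $2$ and its child has $2$. An odd upper end has value $0$ or $1$ and its child has $0$. The other links are immediate. For either vector $\pi'$ and any flow,
\[
\pi'\cdot(b-a)=\pi'\cdot w+\pi'\cdot\partial\delta\leq2\sum_nw_n^++\sum_e\ell_e|\delta_e|.
\]
Taking the larger of the two left sides proves (\ref{gadget}).

It remains to exhibit a flow of cost $\pi\cdot(b-a^*)$. For each path $\Pi_u$ of the test, choose $\gamma_u\in\{0,1\}$ with $\gamma_u\leq y_u$ and $\sum_u\gamma_u=d$. This is possible because $y$ is a cover. For $n\in\Pi_u$, let the signed flow from $n^-$ to $n$ be
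\[
\begin{cases}
1+\gamma_u&\text{if $n$ has depth }1,\\
-\chi_n+y_u-y_{n^-}&\text{otherwise.}
\end{cases}
\]
On every such link, jobs move from the even end to the odd end, along which $\pi$ drops by exactly $1$.

Substitution gives $w_n=\gamma_u-y_u\leq0$ at the server of depth $1$, where $\pi_n=0$. It gives $w_n=0$ at the other servers of $\Pi_u$. The flow out of $X$ equals $(b-a^*)(X)$, so the links of length $0$ can make $w=0$ on $X$. No flow leaves $S$. Outside $S$, the bound $|z_n|\leq1$ on $U$ and the equality $z_n=0$ elsewhere give $w_n\geq0$ where $\pi_n=2$, and $w_n\leq0$ where $\pi_n=0$. The cost is therefore $\pi\cdot w+\pi\cdot\partial\delta=\pi\cdot(b-a^*)$, as required.

\textit{Step 3: prices.} Denote the data of test $j$ by $S_j,d_j,b^j,\pi^j$. Multiply all transfer and violation costs by $40N^2J$. Let each unit at server $n$ cost $8p_n+40N^2\sum_j\pi^j_n$. Then $C_R\leq576N^5$ and $\sum_nf^V_n(m_n)\leq480N^5$, so the bound $\Theta$ is valid. Define
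\[
\Phi(a)=C_R(a)+\frac1J\sum_jC(a,b^j).
\]
Its values are multiples of $8$. The prices cancel the linear terms of (\ref{gadget}). With the known constant $\Phi_0=24\sum_np_n+40N^2\sum_j\pi^j\cdot b^j$, we get
\[
\Phi(a)\geq\Phi_0+8\Big(p\cdot z+5N^2\sum_j(d_j-z(S_j))^+\Big),
\]
with equality at $a^*$. If a test fails, the bracket is at least $N^2>\mathrm{vc}$ by (\ref{price}). Otherwise it is at least $\mathrm{vc}$ by Step 1. Hence
\[
\min_{\cR}\Phi=\Phi(a^*)=\Phi_0+8\,\mathrm{vc}.
\]

\textit{Step 4: running the policy.} For each $v\in\{1,\ldots,\Theta\}$, run the policy on independent requests, drawn uniformly from the $J$ test requests. Record the least value of $\Phi$ among all reservations produced.

Consider the run with $v=v^*+1$, where $v^*=J^{-1}\sum_jC(a^*,b^j)$ is an integer below $\Theta$. By Hoeffding's inequality, $a^*$ violates some window constraint with probability at most $Te^{-2K/\Theta^2}\leq1/\Theta$. The expected cost per slot of the benchmark is thus at most $C_R(a^*)+1$.

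By the guarantees of the policy, its expected average reservation cost is at most $C_R(a^*)+2$. Its expected average transfer and violation cost is at most $v^*+2$. Since $A^t$ is independent of the request of slot $t$,
\[
\frac1T\sum_t\E[\Phi(A^t)]\leq\Phi(a^*)+4.
\]
Any reservation that does not minimize $\Phi$ exceeds the minimum by at least $8$. So, with probability at least $1/2$, the recorded value is $\Phi_0+8\,\mathrm{vc}$. It is never smaller, so the error is one-sided. This proves case (a).

\textit{Step 5: arbitrary $K$.} We obtain (\ref{gadget}) with $\pi=0$ by using links of limited bandwidth. Before scaling, let $f^V_n(z)=z^+$. Call a link \textit{free}, \textit{narrow} or \textit{closed} if its cost is $0$, $(|\delta_e|-1)^+$ or $|\delta_e|$, respectively.

Tree links inside $X$ are free, and links outside the tree are closed. For each server and each $i$, pair up its children in $U_i$, leaving at most one unpaired. In each pair, join one child to the parent by a free link and the other by a narrow link. Join an unpaired child by a narrow link.

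Call the components formed by free links \textit{clusters}. Apart from the cluster containing $X$, each branch holds at least $9q$ clusters, one for each narrow link. Apply Step 1 to the tree of clusters, with the cluster containing $X$ as the core. Each server receives the weight $p$ of its cluster. In $a^*$, the amount $y_u-y_{u^-}$ is placed on one server of cluster $u$.

Assign each narrow link to a server of its upper cluster: the paired sibling if there is one, and the parent otherwise. No server receives more than three links. For a test $(S,d)$, set $b_n=1$ outside $S$. Inside $S$, let $b_n$ be $3+d\,\mathbf{1}\{n=o\}$ plus the number of narrow links that leave $S$ and are assigned to $n$. Then $b_n\leq7$.

If $j$ narrow links leave $S$, then $(b-a)(S)=j+d-z(S)$. Only $j$ jobs can leave $S$ at no cost, and each further job costs $1$ whether it leaves or is blocked. Hence $C(a,b)\geq(d-z(S))^+$.

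Under $a^*$, send one job down each narrow link that leaves $S$. Its lower end can serve the job, since it has at least two units and one request. With $\gamma_u$ as in Step 2, send the signed flow $\gamma_u-y_{n^-}\in[-1,1]$ from $n^-$ to each cluster $n\in\Pi_u$. The core then sends out its $d$ remaining jobs. Every other cluster $n$ of $S$ receives along the path a net amount of at most $y_n-y_{n^-}$, which it can serve. Thus $C(a^*,b)=0$.

Steps 3 and 4 now apply with $\pi^j=0$ and $v^*=0$. Since $a^*$ has zero transfer and violation cost in every slot, it is feasible for every $K$, and Hoeffding's inequality is not needed. \carre

\subsection{Proofs of Corollaries \ref{spare} and \ref{dich}}
\label{app-coro}
For Corollary \ref{spare}, run one subgradient descent on the whole box $\mathcal X$. To produce a reservation, take a copy of its current point and round up the coordinates in $D$. Raise the other coordinates, within the box, until the total is an integer. Then apply (\ref{round}).

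The total increase is less than $2\kappa+1$. It does not raise $\bar C$, and it raises $C_R$ by at most $(2\kappa+1)\bar p$. Lemma \ref{primal} thus holds with the extra term $(2\kappa+1)\bar p\,T$. The rest of Appendix \ref{app-upper} is unchanged. \carre

For Corollary \ref{dich}, take $\Theta=600N^5$, $T=N^{c_1}$ and $K=\lceil\Theta^2\ln(\Theta T)\rceil$. If the integer $c_1$ is large enough in terms of the policy, then $K\leq T$ and the right side of (\ref{noreg}) is at most $T$. Suppose that the policy spends time at most $s$ per slot on these instances.

By Theorem \ref{lower}(a), formulas with $q=\lfloor\kappa(G)/270\rfloor$ clauses are decided in randomized time $sN^{O(1)}$. Repeat the procedure $\mathrm{poly}(q)$ times, so that one choice of random bits is correct for all such formulas. Fixing these bits and $G$ gives a circuit of size $(sN^{O(1)})^{c_2}$, with $c_2$ absolute. For large $q$, this size is at least $2^{c_0q}$, which gives the stated bound. For bounded $q$ the bound is trivial.

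Polynomial time therefore forces $\kappa=O(\log N)$. Conversely, if $m$ is fixed and $\kappa=O(\log N)$, the policy of Theorem \ref{upper} is no-regret and runs in polynomial time. \carre

\end{document}
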